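\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newcommand{\ub}{\operatorname{ub}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\T}{\mathscr{T}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the runtime bound for dual-tree $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lloyd iteration on $N$ points and $k$ centroids takes $O(kN)$ time by brute
force.  For his dual-tree algorithm with cover trees, Curtin (2016) gave the
bound $O(c_k^4 c_{qk}^5 (N + i_t(\T)) + c_k^9 k \log k)$, where $c_k$ and
$c_{qk}$ are expansion constants and $i_t(\T)$ is the imbalance of the tree on
the points.  His proof rests on three earlier runtime analyses, two of which have
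since been found to contain gaps.  We give a short proof that uses none of them.
It charges each expansion of the centroid tree to a point or to a centroid, and it
yields the stronger bound $O((c_k^8 + c_{qk}^2) N + c_k^9 k \log k)$, in which the
imbalance does not appear.
\end{abstract}

\section{Introduction}

The usual way to compute a $k$-means clustering of a set $S$ of $N$ points is
Lloyd's algorithm.  Each iteration finds the nearest of the $k$ centroids for
every point, and then moves each centroid to the mean of the points that chose
it.  Much of this work can be avoided with the triangle inequality
\citep{pelleg,elkan,hamerly}.  \citet{curtin16} does so by traversing a tree $\T$
on the points together with a tree on the centroids.  His main result (Theorem~2
there) is that with cover trees an iteration can be performed in time
\begin{equation}
O\big(c_k^4 c_{qk}^5 (N + i_t(\T)) + c_k^9 k \log k\big).
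\label{eqn:old}
\end{equation}
Here $c_k \le c_{qk}$ measure intrinsic dimension, and the imbalance
$i_t(\T) \ge 0$ counts the levels skipped in $\T$.

This paper gives a new proof of \eqref{eqn:old}, with the following features.

\begin{itemize}
\item {\bf One counting lemma.}  Three elementary facts about balls of centroids
bound the traversal, the construction of the centroid tree, and the search for
each centroid's nearest neighbor.  No outside result is used, and we need no
bound on the depth of a tree and no comparison of the distance ranges of the two
sets.

\item {\bf A stronger bound.}  The imbalance drops out
(Table~\ref{tab:bounds}).  This matters, because $i_t(\T)$ is not bounded by any
function of $N$: adding one point at distance $\epsilon \to 0$ from another makes
it grow like $N \log(1/\epsilon)$.
\end{itemize}

Section~\ref{sec:earlier} reviews the existing proof.  Sections~\ref{sec:trees}
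and~\ref{sec:algorithm} fix notation and recall the algorithm,
Section~\ref{sec:theory} contains the whole argument, and
Section~\ref{sec:conclusion} closes with two questions.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
{\bf Step} & {\bf Bound used in \eqref{eqn:old}} & {\bf Taken from} &
{\bf Proved here} \\
\hline
traversal & $c_k^4 c_{qk}^5 (N + i_t(\T))$ & \citet{plug} &
$(c_k^8 + c_{qk}^2) N + c_k^9 k \log k$ \\
centroid tree & $c_k^6 k \log k$ & \citet{bkl} & $c_k^9 k \log k$ \\
centroid neighbors & $c_k^9 k$ & \citet{ram} & $c_k^9 k \log k$ \\
\hline
\end{tabular}
\caption{The three costly steps of an iteration, up to constant factors.}
\label{tab:bounds}
\end{table}

\section{Bounding $k$-means iterations}
\label{sec:earlier}

The original proof adds up the three cited bounds of Table~\ref{tab:bounds}; we
know of no other proof.  The first of them counts one recursion for every level
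along every edge of $\T$, which is the source of the imbalance.  It is applied
under the hypothesis that the pairwise distances of the centroids lie within the
range of the pairwise distances of $S$.  This can fail, even at convergence.  The
points $(0,1)$, $(0,-1)$, $(1,0)$ are at least $\sqrt{2}$ apart, yet the centroids
$(0,0)$ and $(1,0)$ form a fixed point of Lloyd's algorithm.

For the other two bounds, \citet{ek-gaps} gave counterexamples to steps in the
published proofs.  Their repaired construction \citep[Corollary~3.10]{ek-icml}
takes $O(c_k^{10} k \log k)$ time when expressed through $c_k$ alone, which exceeds
\eqref{eqn:old}.  Their analysis of dual-tree search \citep{ek-paired} still has an
imbalance parameter.  In a different direction, \citet{chubet} traverse two greedy
trees in linear time, to approximate the Hausdorff distance in doubling metrics.

Several of our tools come from this literature.  The packing and growth arguments
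in Lemma~\ref{lem:count}(a,b) are those of \citet{bkl}, with radii chosen to
improve the growth factor from $1 + 1/c_k^2$ to $1 + 1/c_k$.  The insertion rule of
Lemma~\ref{lem:build} is essentially theirs too, as is the idea of treating
separately a query that is far from every reference point; see also \citet{plug}.
From \citet{ek-icml} we take two ideas: counting the scales around one point
instead of the depth of the tree, and ending a search with an exhaustive scan.  What
we believe to be new is the charging argument of Lemma~\ref{lem:traversal}.

\section{Tree-based algorithms}
\label{sec:trees}

Let $C$ be the set of $k \ge 2$ centroids.  We write $d(p,C)$ for the distance from
$p$ to its nearest centroid, and $B(p,r)$ for the set of \emph{centroids} within
distance $r$ of $p$.  As usual, a distance, an arithmetic operation on points, and a
rounded logarithm each cost $O(1)$.

\begin{defn}
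The {\bf expansion constant} \citep{karger} of a finite set $X$ is the least
$c \ge 2$ such that doubling the radius of a closed ball centered in $X$ multiplies
its number of points of $X$ by at most $c$.  We write $c_k$ for the expansion
constant of $C$, and $c_{qk}$ for the largest expansion constant among $C$ and the
sets $C \cup \{a\}$ with $a \in S$.
\end{defn}

\begin{defn}
A {\bf cover tree} \citep{bkl} on $X$ consists of nested sets
$X_s \subseteq X_{s-1}$, $s \in \mathbb{Z}$, equal to one point for large $s$ and to
$X$ for small $s$.  Distinct points of $X_s$ are more than $2^s$ apart.  Each
$p \in X_{s-1}$ has a parent in $X_s$ at distance at most $2^s$, and this parent is
$p$ itself if $p \in X_s$.
\end{defn}

The pairs $(p,s)$ with $p \in X_s$ form an infinite tree.  One stores only the pairs
that have at least two children, along with a leaf $(p,-\infty)$ for each point.
These are the \emph{nodes}, and there are fewer than $2|X|$ of them.  A node
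$\N_i = (p_i,s_i)$ \emph{holds} $p_i$ and has \emph{scale} $s_i$.  Summing a
geometric series, the points below any pair $(p,s)$ are within $2^{s+1}$ of $p$.
Accordingly each node carries a radius $\lambda_i \le 2^{s_i+1}$ that bounds the
distance from $p_i$ to the points below it.  The children of a non-leaf node $(p,s)$
hold distinct points of $X_{s-1}$ within $2^s$ of $p$, and at least one of these
points is not in $X_s$.

Algorithm~\ref{alg:traversal} is the standard dual-tree traversal for cover trees
\citep[Algorithm~1]{plug}.  It starts from the root of the query tree (on $S$) and
the list consisting of the root of the reference tree (on $C$).  The function
\texttt{Filter}$(\N_q,L)$ calls \texttt{Score}$(\N_q,\N_r)$ for each $\N_r \in L$
and returns the nodes that were not pruned.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE call \texttt{BaseCase}$(p_q,p_r)$ for each $\N_r \in R$
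\STATE $t \gets$ the largest scale in $R$ ($-\infty$ if $R$ is empty)
\IF{$s_q < t$}
  \STATE \COMMENT{A \emph{reference step} at scale $t$.}
  \STATE $L \gets R$ with each node of scale $t$ replaced by its children
  \STATE \texttt{Traverse}$(\N_q, \texttt{Filter}(\N_q,L))$
\ELSE
  \STATE \COMMENT{A \emph{query step}.}
  \STATE {\bf for each} child $\N_c$ of $\N_q$ {\bf do}
         \texttt{Traverse}$(\N_c, \texttt{Filter}(\N_c,R))$
\ENDIF
\end{algorithmic}
\caption{\texttt{Traverse}$(\N_q,R)$.}
\label{alg:traversal}
\end{algorithm}

\section{The dual-tree $k$-means algorithm}
\label{sec:algorithm}

We recall the parts of Curtin's algorithm that affect its running time.  (That its
output agrees with Lloyd's is a separate statement, which we neither use nor
reprove.)  The cover tree $\T$ on $S$ is built once, beforehand.  An iteration then
consists of the following work.\footnote{Curtin's \texttt{UpdateTree()} reads the
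newly computed centroids.  We count it with the iteration that uses those centroids,
so that each iteration concerns a single set $C$.}

\begin{enumerate}
\item Build a cover tree on $C$, and find each centroid's nearest other centroid.

\item In one pass over $\T$, adjust the stored bounds for the movement of the
centroids.  In another pass, \emph{coalesce} $\T$: hide the subtrees whose
assignments cannot change, and bypass nodes that are left with one child.  The
remaining nodes keep their points, scales and radii.

\item Run Algorithm~\ref{alg:traversal} on the coalesced tree and the centroid tree.

\item In two more passes, restore $\T$ and compute the new centroids.
\end{enumerate}

Each pass does $O(1)$ work per node and per centroid, and \texttt{BaseCase()} and
\texttt{Score()} take $O(1)$ time.  Every query node stores a number $\ub(\N_q)$,
meant to bound the distance from each point below it to $C$.
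\texttt{Score}$(\N_q,\N_r)$ prunes $\N_r$ if
\begin{equation}
d(p_q,p_r) - \lambda_q - \lambda_r > \ub(\N_q).
\label{eqn:prune}
\end{equation}
Otherwise it picks any centroid $y$ below $\N_r$ and sets
\begin{equation}
\ub(\N_q) \gets \min\big(\ub(\N_q),\; d(p_q,y) + \lambda_q\big).
\label{eqn:update}
\end{equation}
A second rule prunes the last centroid once the other $k-1$ have been pruned for
$\N_q$ and its ancestors.

We fix two choices that the algorithm leaves open.  First, \texttt{Filter()} begins
with the node whose point is nearest to $p_q$, found by one scan of the list.
Second, a query node that is reached for the first time inherits its parent's $\ub$
(with the centroid that witnesses it) if that is smaller, as Curtin's fourth pruning
strategy permits.  The second choice only spares us any assumption on the values left
by earlier iterations.  When they are true upper bounds, the proof works without it.

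\section{Theoretical results}
\label{sec:theory}

We begin with the counting lemma.  Call an integer $t$ \emph{active} for a centroid
$x$ if $B(x, 12 \cdot 2^t)$ contains two centroids that are more than $2^{t-1}$
apart.

\begin{lemma}
\label{lem:count}
\leavevmode
\begin{enumerate}
\item[(a)] A set of centroids that are pairwise more than $2^{t-1}$ apart, and all
within $22 \cdot 2^t$ of some point, has at most $c_k^8$ members.
\item[(b)] At most $9 c_k \log_2 k$ integers are active for any centroid $x$.
\item[(c)] For $a \in S$, at most $c_{qk}$ centroids are at distance less than
$2 d(a,C)$ from $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The balls of radius $2^{t-2}$ around the members are disjoint.  Let
$B(y,2^{t-2})$ be one with the fewest centroids.  All of the balls lie in
$B(y,2^{t+6})$, which has at most $c_k^8 |B(y,2^{t-2})|$ centroids.

(b) If $t$ is active, some centroid $y$ is at a distance
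$r \in (2^{t-2}, 12 \cdot 2^t]$ from $x$.  The balls $B(x,r/4)$ and $B(y,2r/3)$ are
disjoint and lie in $B(x,2r)$.  Since $B(x,r/4) \subseteq B(y,4r/3)$, the first is at
most $c_k$ times as large as the second.  Hence
\[
|B(x,2^{t+5})| \;\ge\; (1 + 1/c_k)\,|B(x,2^{t-4})|
               \;\ge\; 2^{1/c_k}\,|B(x,2^{t-4})|.
\]
These balls have between $1$ and $k$ centroids, so each residue class modulo $9$
contains at most $c_k \log_2 k$ active integers.

(c) If there is such a centroid, let $r$ be the distance to the farthest one.  The
ball of radius $r/2$ around $a$ contains only one point of $C \cup \{a\}$, so the
ball of radius $r$ contains at most $c_{qk}$.
\end{proof}

Next we show that only near-optimal candidates survive pruning.

\begin{lemma}
\label{lem:local}
In a reference step at scale $t$, every $\N_r \in R$ satisfies
$d(p_q,p_r) \le d(p_q,C) + 8 \cdot 2^t$.
\end{lemma}

\begin{proof}
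Let $D = d(p_q,C)$.  We have $\lambda_q \le 2^t$, and $\lambda_r \le 2 \cdot 2^t$ for
all $\N_r \in R$.  This settles the initial call, in which $R$ is the root.  In any
other call $R$ was returned by \texttt{Filter}$(\N_q,\cdot)$.  As $R$ contains a
non-leaf, at least two centroids remain, so only rule \eqref{eqn:prune} has applied.

If $\ub(\N_q) < D$ when this filtering began, \eqref{eqn:prune} gives the claim.
Otherwise, by inheritance and \eqref{eqn:update}, every bound used so far for $\N_q$
or its ancestors was at least $D$.  (This is automatic for true upper bounds.)  The
centroid nearest to $p_q$ has therefore not been pruned, and it lies below a node of
$R$.  So the node $\N_0$ that was scored first has
$d(p_q,p_0) \le D + 2 \cdot 2^t$.

Once $\N_0$ has been scored, $\ub(\N_q) \le D + 5 \cdot 2^t$.  This follows from
\eqref{eqn:prune} if $\N_0$ was pruned, and from \eqref{eqn:update} if $\N_0 \in R$.
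By \eqref{eqn:prune}, every later survivor is within $D + 8 \cdot 2^t$ of $p_q$.
\end{proof}

We can now bound the traversal.  A query point that is far from $C$, relative to the
current scale, has few candidates left and pays for the step itself.  A query point
that is very close to a centroid is the only such point at its level of $\T$, so the
centroid can pay.

\begin{lemma}
\label{lem:traversal}
The traversal takes $O((c_k^8 + c_{qk}^2) N + c_k^9 k \log k)$ time.
\end{lemma}

\begin{proof}
Consider a reference step at scale $t$, which costs $O(|L|)$.  Since $s_q < t$, the
node $\N_q$ lies at or below a unique pair $(a,t-1)$ of the infinite tree on $S$.  We
call $a \in S_{t-1}$ the \emph{anchor} of the step.

The pair $(a,t)$ determines the step.  Indeed, the largest scale in the list never
increases along the recursion and drops at each reference step, so one query node has
at most one such step at scale $t$.  If two different nodes shared $(a,t)$, their
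lowest common ancestor would have scale less than $t$.  That ancestor survives
coalescing, and it passes only nodes of scale less than $t$ to its children, a
contradiction.

The nodes of $L$ have disjoint subtrees, and their parents have scale at least $t$.
They thus hold distinct points of $C_{t-1}$, which are pairwise more than $2^{t-1}$
apart.  Each such point $p$ is within $2^t$ of a point held in $R$, and
$d(a,p_q) \le 2^t$.  Writing $D = d(a,C)$, Lemma~\ref{lem:local} gives
\begin{equation}
d(a,p) \le D + 11 \cdot 2^t \qquad \text{for every point $p$ held in $L$.}
\label{eqn:near}
\end{equation}
There are three cases.

\begin{itemize}
\item $D > 11 \cdot 2^t$.  By \eqref{eqn:near}, the points held in $L$ are among the
at most $c_{qk}$ centroids of Lemma~\ref{lem:count}(c).  One of them lies in
$C_{t-1} \setminus C_t$ and so determines $t$.  Each $a$ therefore anchors at most
$c_{qk}$ of these steps, each with $|L| \le c_{qk}$.

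\item $2^{t-2} < D \le 11 \cdot 2^t$.  For each $a$ this allows at most six values of
$t$, and $|L| \le c_k^8$ by \eqref{eqn:near} and Lemma~\ref{lem:count}(a).

\item $D \le 2^{t-2}$.  Again $|L| \le c_k^8$.  Let $x$ be a centroid nearest to $a$.
Since $|L| \ge 2$, \eqref{eqn:near} shows that $t$ is active for $x$.  Points of
$S_{t-1}$ are more than $2^{t-1}$ apart, so $a$ is the only one within $2^{t-2}$ of
$x$.  Thus $(x,t)$ determines the step, and by Lemma~\ref{lem:count}(b) there are at
most $9 c_k k \log_2 k$ of these steps in all.
\end{itemize}

The three cases cost $O(c_{qk}^2 N)$, $O(c_k^8 N)$ and $O(c_k^9 k \log k)$.  Lists
grow only in reference steps, so none is longer than $\max(c_k^8, c_{qk})$.  The query
steps scan $O(1)$ lists for each of the fewer than $2N$ query nodes, which adds
$O((c_k^8 + c_{qk}) N)$.
\end{proof}

The same counts handle the work done on the centroids alone.

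\begin{lemma}
\label{lem:build}
In $O(c_k^9 k \log k)$ time one can build a cover tree on $C$ and find the nearest
other centroid of every centroid.
\end{lemma}

\begin{proof}
Given $x \in C$ and a cover tree on $X \subseteq C$, \emph{search} for $x$ as follows.
Visit the root, and \emph{open} a visited non-leaf $(p,s)$, that is, visit its
children, whenever $d(x,p) \le 2^{s+2}$.  The children of the opened nodes of scale
$s$ hold distinct points of $X_{s-1}$ within $5 \cdot 2^s$ of $x$.  There are at most
$c_k^8$ of them by Lemma~\ref{lem:count}(a), and none unless $s$ is active for $x$.
By Lemma~\ref{lem:count}(b), a search takes $O(c_k^9 \log k)$ time.

\emph{Construction.}  We insert the centroids one at a time, using the radii
$\lambda_i = 2^{s_i+1}$ and recording the top level of each point.  To insert $x$,
call $y \in X$ \emph{eligible} if $y \in X_s$ and $d(x,y) \le 2^s$ for some $s$.  The
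root's point is eligible.  The search meets every eligible $y$: a node $(p,s')$ above
$y$ with $p \ne y$ has $s' > s$, so $d(x,p) \le 2^s + 2^{s'+1}$ and it is opened.

Take the nearest eligible $y$, and let $2^j < d(x,y) \le 2^{j+1}$.  Then
$y \in X_{j+1}$.  Add $x$ to every $X_s$ with $s \le j$, making $(x,j)$ a child of
$(y,j+1)$.  Separation is preserved, because a point of such an $X_s$ within $2^s$ of
$x$ would be eligible and nearer than $y$.  In the stored tree we attach a leaf to
$(y,j+1)$, first splicing that node in if it is absent.  The search opened all nodes
above this position, so finding it costs no more than the search.

\emph{Neighbors.}  Let $z$ be a nearest other centroid of $x$, at distance $\delta$,
and search for $x$ in the finished tree.  The subtrees of the visited but unopened
nodes partition $C$.  One of these nodes is the leaf of $x$, which we discard.  Each
remaining node $\N_i$ has $\lambda_i \le d(x,p_i)/2$, so the one containing $z$ has
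$d(x,p_i) \le 2\delta$.  The least value $u$ of $d(x,p_i)$ therefore lies in
$[\delta, 2\delta]$, and scanning the subtrees with $d(x,p_i) \le 2u$ finds $z$.  All
scanned centroids lie in $B(x,3u) \subseteq B(x,6\delta)$, which has at most
$c_k^3 |B(x,3\delta/4)| = c_k^3$ members.
\end{proof}

Adding the pieces gives the main result.

\begin{thm}
Given any cover tree $\T$ on $S$, an iteration of dual-tree $k$-means can be performed
in
\[
O\big((c_k^8 + c_{qk}^2)\, N + c_k^9\, k \log k\big)
\]
time, and hence in $O(c_k^4 c_{qk}^5 (N + i_t(\T)) + c_k^9 k \log k)$ time.
\end{thm}

\begin{proof}
Step~1 of Section~\ref{sec:algorithm} is bounded by Lemma~\ref{lem:build}, and step~3
by Lemma~\ref{lem:traversal}.  Steps~2 and~4 take $O(N+k)$ time.  The second bound
follows from the first because $2 \le c_k \le c_{qk}$ and $i_t(\T) \ge 0$.
\end{proof}

\section{Conclusion and future directions}
\label{sec:conclusion}

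The runtime bound for dual-tree $k$-means follows from one counting lemma and the
separation of the points at each level of the query tree.  When $c_{qk}$ is bounded,
an iteration takes $O(N + k \log k)$ time whatever the shape of that tree.

Two questions remain.  We made no attempt to optimize the exponents $8$ and $9$, and
it would be interesting to know their true values.  Our analysis also allows for
coalescing but gains nothing from it.  A bound in terms of the number of points whose
assignment can change would better describe the late iterations of $k$-means.

\begin{thebibliography}{99}

\bibitem[Beygelzimer et~al.(2006)]{bkl}
A.~Beygelzimer, S.~Kakade, and J.~Langford.
Cover trees for nearest neighbor. In \emph{ICML}, 2006.

\bibitem[Chubet et~al.(2025)]{chubet}
O.~A. Chubet, P.~M. Parikh, D.~R. Sheehy, and S.~S. Sheth.
Approximating the directed Hausdorff distance. arXiv:2505.09046, 2025.

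\bibitem[Curtin(2016)]{curtin16}
R.~R. Curtin.
Dual-tree $k$-means with bounded iteration runtime. arXiv:1601.03754, 2016.

\bibitem[Curtin et~al.(2015)]{plug}
R.~R. Curtin, D.~Lee, W.~B. March, and P.~Ram.
Plug-and-play dual-tree algorithm runtime analysis.
\emph{Journal of Machine Learning Research}, 16:3269--3297, 2015.

\bibitem[Elkan(2003)]{elkan}
C.~Elkan.
Using the triangle inequality to accelerate $k$-means. In \emph{ICML}, 2003.

\bibitem[Elkin and Kurlin(2022a)]{ek-gaps}
Y.~Elkin and V.~Kurlin.
Counterexamples expose gaps in the proof of time complexity for cover trees
introduced in 2006. In \emph{TopoInVis}, 2022. arXiv:2208.09447.

\bibitem[Elkin and Kurlin(2022b)]{ek-paired}
Y.~Elkin and V.~Kurlin.
Paired compressed cover trees guarantee a near linear parametrized complexity for
all $k$-nearest neighbors search in an arbitrary metric space.
arXiv:2201.06553, 2022.

\bibitem[Elkin and Kurlin(2023)]{ek-icml}
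Y.~Elkin and V.~Kurlin.
A new near-linear time algorithm for $k$-nearest neighbor search using a compressed
cover tree. In \emph{ICML}, 2023. arXiv:2111.15478.

\bibitem[Hamerly(2010)]{hamerly}
G.~Hamerly.
Making $k$-means even faster. In \emph{SDM}, 2010.

\bibitem[Karger and Ruhl(2002)]{karger}
D.~R. Karger and M.~Ruhl.
Finding nearest neighbors in growth-restricted metrics. In \emph{STOC}, 2002.

\bibitem[Pelleg and Moore(1999)]{pelleg}
D.~Pelleg and A.~Moore.
Accelerating exact $k$-means algorithms with geometric reasoning.
In \emph{KDD}, 1999.

\bibitem[Ram et~al.(2009)]{ram}
P.~Ram, D.~Lee, W.~B. March, and A.~G. Gray.
Linear-time algorithms for pairwise statistical problems. In \emph{NIPS}, 2009.

\end{thebibliography}

\end{document}
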